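# Exact Reflection Points for Patchwork Rejection from Beta and Pearson Densities

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Exact Reflection Points for Patchwork Rejection from Beta and Pearson Densities.** Patchwork rejection turns the cap of a unimodal density about a point of its graph. The point is valid if the image does not overlap the region under the graph. Zechner and Stadlober gave sufficient conditions for beta$(p,q)$ densities with $p>1$, $q>1$. We determine the exact set of valid points, for these and for all Pearson densities with an interior mode. In the log-concave case we obtain explicit rules with best possible constants. For example, every point of the concave part at height at least $e^3(2/3)^9=0.5224\ldots$ times the maximum is valid, while no point below half the maximum is. As an application, a patchwork generator with closed-form set-up needs fewer than two uniforms per beta variate on the average, for all $p>1$, $q>1$.

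*AMS Subject Classification:* 65C10, 65C05.

*Keywords and Phrases:* Random number generation, beta distribution, Pearson system, patchwork rejection.

**Exakte Spiegelungspunkte für die Patchwork-Verwerfung bei Beta- und Pearson-Dichten.** Für Pearson-Dichten mit innerem Modus wird die Menge der zulässigen Spiegelungspunkte genau bestimmt. Im log-konkaven Fall ergeben sich explizite Regeln mit bestmöglichen Konstanten. Ein darauf beruhender Beta-Generator benötigt für alle $p>1$, $q>1$ im Mittel weniger als zwei gleichverteilte Zufallszahlen.

## 1 Introduction

The beta$(p,q)$ density with $p>1$, $q>1$ is bounded and has a single mode. Uniformly fast rejection algorithms for this family were given by Cheng [1], Schmeiser & Babu [10] and Sakasegawa [9]; see Devroye [2] for a survey. Later work includes automatic table methods [5] and the loop-free generators of Greaves [4] and Devroye [3].

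Patchwork rejection goes back to Minh [8]. The cap of the density is reflected at a point of the graph, so that the center can be covered by a low rectangle with little waste. Zechner & Stadlober [12] applied the idea to the beta distribution and later to further distributions [11]. The Monty Python method of Marsaglia & Tsang [7] uses a related rearrangement. Everything depends on the reflection point, which should be far from the mode but must not cause an overlap.

The closest earlier result is Lemma 1 of [12]. It gives a safe point in each of three regions of the parameter plane. It rests on a condition that is only sufficient, and its third case is completed by a numerical table. To our knowledge the exact range of valid points has not been determined.

Theorem 1 gives this range for both sides of every Pearson density with an interior mode. Theorem 2 gives three explicit rules, each with a best possible constant, for the log-concave members: beta with $p,q>1$, gamma with shape above 1, and normal. These rules contain all the points proposed in [12]. With them and a new choice of tail envelope, the beta generator needs fewer than two uniforms on the average for all $p,q>1$ (Theorem 3). The bound for algorithm BPRS of [12] is $3.2642\ldots$. Theorem 3 is not claimed as a record among all generators, since table methods come closer to one uniform at the price of a longer set-up.

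The results on reflection points are stated in Section 2. Sections 3 and 4 describe the generator, Section 5 analyzes it, and Section 6 gives a numerical illustration. Theorems 1 and 2 are proved in the appendix.

## 2 Valid Reflection Points

### 2.1 General Technique

Let $f$ be proportional to a unimodal density with mode $m$, scaled so that $f(m)=1$. Each side of the mode is described by a *flank* $\varphi(y)=f(m-y)$ or $\varphi(y)=f(m+y)$, $y\ge0$. The reflection at $(c,\varphi(c))$ moves the cap $\{(y,w):0\le y\le c,\ \varphi(c)\le w\le\varphi(y)\}$ into the strip $c\le y\le 2c$. As in [12], there is no overlap if and only if

$$\Delta(c,z):=\varphi(c-z)+\varphi(c+z)-2\varphi(c)\le0,\qquad 0\le z\le c.\tag{1}$$

A width $c>0$ satisfying (1) is called *valid*. We put $\varphi=0$ outside the support. The image of the cap may protrude beyond the support, which was excluded in [12] but does no harm.

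Let $Q(y)=k_0+k_1y+k_2y^2$ with $k_0>0$, and let $L\le\infty$ be the first positive zero of $Q$. The *Pearson flank* of $Q$ is

$$\varphi(y)=\exp\Big(-\int_0^y\frac{t\,dt}{Q(t)}\Big),\quad 0\le y<L,\qquad \varphi(y)=0,\quad y\ge L.\tag{2}$$

It is continuous and decreases to 0. Both flanks of a Pearson density with an interior mode have this form. The rescaled flank $\varphi(\tau y)$ belongs to the polynomial $Q(\tau y)/\tau^2$.

On $(0,L)$ the slope $g=-\varphi'$ satisfies

$$g=\frac{y\varphi}{Q},\qquad h:=\frac{g'}{g}=\frac{K(y)}{yQ(y)},\qquad K(y):=Q-yQ'-y^2=k_0-(1+k_2)y^2.\tag{3}$$

Put $D=\sqrt{k_0/(1+k_2)}$ if $k_2>-1$, and $D=\infty$ otherwise. With $M=\min(D,L)<\infty$, the flank is strictly concave on $[0,M]$ and strictly convex on $(M,L)$. Define the half-height width $H<L$ by $\varphi(H)=\frac12$. Taking $z=c$ and $z\to0$ in (1) shows that every valid width satisfies

$$c\le\min(D,H).\tag{4}$$

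**Lemma 1** *The valid widths of a Pearson flank form an interval $(0,c^*]$. If $c'<c^*$, then $\Delta(c',z)<0$ for $0<z\le c'$.*

*Proof.* Widths $c\le M/2$ are valid by concavity, and positive limits of valid widths are valid. Let $c$ be valid and $0<z\le c'<c$. Put $F(y)=\varphi(y)-\varphi(y+z)$, so that $\Delta(c,z)=F(c-z)-F(c)$.

The derivative $F'(y)=g(y+z)-g(y)$ is positive for $y<M-z$, strictly decreasing for $M-z<y<M$, and negative for $M<y<L$. Hence $F$ increases strictly on some $[0,y_0]$ and decreases strictly on $[y_0,L)$. (This is a simple instance of the preservation of unimodality under convolution [6].)

From $F(c-z)\le F(c)$ and $c<L$ we get $c-z<y_0$. If $c'\le y_0$, then $F(c'-z)<F(c')$. Otherwise $F(c'-z)<F(c-z)\le F(c)<F(c')$. ∎

### 2.2 The Largest Valid Width

**Theorem 1** *For every Pearson flank exactly one of the following cases occurs.*

*(i) $\min(D,H)\ge L/2$. Then $c^*=\min(D,H)$.*

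*(ii) $D<L/2$ and $2D^2\le3Q(D)$. Then $c^*=D$.*

*(iii) Neither (i) nor (ii) holds. Then the system*

$$\varphi(c-z)+\varphi(c+z)=2\varphi(c),\qquad g(c-z)=g(c+z)\tag{5}$$

*has exactly one solution with $0<z<c<\min(D,H)$, and its first coordinate is $c^*$.*

Since $Q(D)/D=\varphi(D)/g(D)$, the last inequality in (ii) says that the subtangent at the point of inflection is at least two thirds of its distance from the mode.

Explicit rules are available when $k_2\le0$, which covers the log-concave Pearson densities. They involve the constants

$$\kappa=\frac12\sqrt{\frac{\ln2}{\ln2-\frac12}}=0.94719\ldots,\qquad \eta=e^3\Big(\frac23\Big)^9=0.52247\ldots.\tag{6}$$

**Theorem 2** *Consider a Pearson flank with $k_2\le0$, and let $0<c\le D$. Each of the following conditions implies that $c$ is valid:*

*(a) $c\le\min(L/2,\ \kappa D)$;*

*(b) $c\le L/2$ and $c^2\le\frac32Q(c)$;*

*(c) $\varphi(c)\ge\eta$.*

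*Even for beta densities alone, $\kappa$ and $\frac32$ cannot be increased and $\eta$ cannot be decreased.*

By (4) and (c), for $k_2\le0$ the solution of (5) always lies at a height $\frac12<\varphi(c^*)\le\eta$.

### 2.3 Application to the Beta Distribution

Let $a=p-1>0$, $b=q-1>0$, $s=a+b$, $m=a/s$ and

$$f(x)=\Big(\frac xm\Big)^a\Big(\frac{1-x}{1-m}\Big)^b,\qquad0<x<1.$$

The left flank has

$$Q(y)=\frac{(m-y)(1-m+y)}{s},\qquad L=m,\qquad D=\sqrt{\frac{m(1-m)}{s-1}},\tag{7}$$

with $D=\infty$ for $s\le1$. The right flank is obtained by interchanging $a$ and $b$. The inequality $D\ge m/2$ is equivalent to $a\le4-3m$, and $DQ'(D)=Q(D)-D^2$ by (3). The cases of Theorem 1 therefore become:

- Case (i): $a\le4-3m$ and $\big(1+\frac a{2b}\big)^b\ge2^{a-1}$.
- Case (ii): $a>4-3m$ and $(s-6)(m-D)-a+3\le0$.

As $b\to\infty$ the rescaled flank tends to the gamma flank with $Q(y)=a-y$. There (i) means $a\le4\kappa^2=3.588\ldots$ and (ii) means $a\ge9$.

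In our notation, Lemma 1 of [12] proposes three widths:

- $m/2$, if $D\ge m/2$ and $a\le2$;
- $D$, under the condition of case (ii);
- $c_h=\frac12\big(D+Q(D)/D\big)$ in the remaining region, where $a>2$.

The sufficiency of the condition in (ii) for beta densities is thus due to [12].

**Corollary 1** *For all $a,b>0$ the width*

$$\hat c=\min\Big(\frac m2,\ D,\ \max(\kappa D,c_3)\Big),\qquad c_3=\frac{6m-3+\sqrt{9+24sm(1-m)}}{4s+6},\tag{8}$$

*is valid. It satisfies $\hat c\ge\kappa\min(c^*,m/2)$, equals $c^*$ in case (ii), and is never smaller than the width proposed in [12].*

*Proof.* The number $c_3$ is the positive root of $2c^2=3Q(c)$. Validity follows from Theorem 2 (a), (b), and the lower bound follows from $c^*\le D$. In case (ii) we have $c_3\ge D$, so $\hat c=D$.

If $a\le4-3m$ and $a\le2$, then $a\le3-\frac32m$, which means $c_3\ge m/2$. Hence $\hat c=m/2$.

In the remaining region, expansion of $Q$ at $D$ gives

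$$Q(c_h)-c_h^2=\tfrac14(1+k_2)\big(Q(D)/D-D\big)^2\ge0,$$

so $c_h\le c_3$. The tangent at $D$ meets the axis at $2c_h$, and $2c_h\le m$ by convexity. Finally $c_h\le D$, because either $D>m/2$ or $Q(D)<\frac23D^2$. ∎

## 3 Sampling Method

We describe the left side. Put $c=\hat c$, $x_2=m-c$, $x_1=m-2c\ge0$ and $f_i=f(x_i)$.

### 3.1 Sampling from the Center

The center is treated as in [12]. A point $(X,Y)$ is drawn uniformly from $(x_1,m)\times(0,f_2)$ and is accepted if $Y\le f(X)$. Otherwise its image $(2x_2-X,\ 2f_2-Y)$ is accepted if that lies under $f$. By (1), the accepted points are uniform on the region under $f$ over $(x_1,m)$.

The rectangles $(x_2,m)\times(0,f_2)$ and $(x_1,x_2)\times(0,f_1)$ lie under $f$. For them no test and no second uniform is needed.

### 3.2 Sampling from the Tails

The function

$$\theta(x)=\frac{xf'(x)}{f(x)}=a-\frac{bx}{1-x}=\frac{s(m-x)}{1-x}$$

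is decreasing, so $\ln f$ is concave in $\ln x$. For $x_1>0$ the usual tangent bound, taken in these coordinates, gives

$$f(x)\le f_1\Big(\frac x{x_1}\Big)^{\theta},\quad0<x\le x_1,\qquad\theta=\theta(x_1).\tag{9}$$

This hat has area $T=f_1x_1/(1+\theta)$ and is sampled by inversion. It replaces the exponential hat of [12]. If $x_1=0$, then $f_1=T=0$.

## 4 Algorithm BPRP

The name stands for **B**eta **P**atchwork **R**ejection with **P**ower tails. On the right side $(a,b,m)$ is replaced by $(b,a,1-m)$, also in $f$, and "deliver $X$" means that $1-X$ is returned.

**Algorithm BPRP** ($p>1$ and $q>1$)

*Initialization.* For each side compute $c$ from (8), then $x_1,x_2,f_1,f_2,\theta,T$ and $S=2cf_2+T$. Call the two areas $S_l$ and $S_r$.

*Generation.*

1. *Case distinction.* Generate $U\sim U(0,S_l+S_r)$. If $U\le S_l$, use the left side. Otherwise set $U=U-S_l$ and use the right side. If $U>2cf_2$, go to 4.
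2. *Immediate acceptance.* Set $Y=U/c-f_2$. If $Y\le0$, deliver $m-U/f_2$. If $Y\le f_1$, deliver $x_2-cY/f_1$.
3. *Reflection.* Generate $V\sim U(0,1)$. If $Y\le f(x_2-cV)$, deliver $x_2-cV$. If $2f_2-Y\le f(x_2+cV)$, deliver $x_2+cV$. Go to 1.
4. *Tail.* Set $U=(U-2cf_2)/T$ and $X=x_1U^{1/(1+\theta)}$. Generate $V\sim U(0,1)$. If $Vf_1x_1U\le Xf(X)$, deliver $X$. Go to 1.

By Section 3 the output has the beta$(p,q)$ distribution. As in BPRS, the set-up evaluates $f$ at most four times.

## 5 Characteristics of Algorithm BPRP

A trial uses one uniform if it ends in Step 2, and two otherwise. For each side put

$$A=\int_0^m f(x)\,dx,\qquad n=2S-c(f_1+f_2)=3cf_2-cf_1+2T.$$

By Wald's identity the expected number of uniforms per variate is

$$N=\frac{n_l+n_r}{A_l+A_r}.\tag{10}$$

**Theorem 3** *Algorithm BPRP has $N<2$ for all $p>1$, $q>1$.*

*Proof.* We show $n<2A$ for one side. Put $I=\int_c^{2c}\varphi$ and $E=T-\int_0^{x_1}f$. Concavity gives $\int_0^c\varphi\ge c(1+f_2)/2$, and therefore

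$$n-2A\le c(2f_2-1)-2I+(2E-cf_1).\tag{11}$$

*Case $c=m/2$.* Here $E=f_1=0$. From $f(x)\ge f_2(x/x_2)^a$ on $(0,x_2)$ we get $I\ge cf_2/(a+1)$. Moreover

$$f_2=2^{-a}\Big(1+\frac a{2b}\Big)^b\le e^{-a(\ln2-1/2)}\le\frac1{1+0.19a}.$$

Hence

$$\frac{n-2A}{c}\le\frac{2a}{(1+a)(1+0.19a)}-1<0,$$

since $1-0.81a+0.19a^2$ has no real zero.

*Case $c<m/2$.* Now $\kappa D\le c\le D$. Differentiating $xf(x)/(1+\theta(x))$ yields

$$E=\int_0^{x_1}\frac{b\,x\,f(x)\,dx}{\big(1-x+s(m-x)\big)^2}\le\frac{bmf_1}{2cs^2}\le\frac{D^2f_1}{2c}\le\frac{cf_1}{2\kappa^2}.$$

Thus $2E-cf_1\le0.115\,cf_1$.

Let $\rho=Q(D)/D^2$. The tangent of $\varphi$ at $D$ meets the axis at $(1+\rho)D$. The function equal to $\varphi$ on $[c,D]$ and to this tangent on $[D,(1+\rho)D]$ is concave and at most $\varphi$. Its chord is a squeeze of the kind used in [12]. Since $(1+\rho)D-c\ge\rho c$, we obtain the first of the inequalities

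$$\varphi(y)\ge f_2\Big(1-\frac{y-c}{\rho c}\Big)\quad(y\ge c),\qquad Q(y)\le D^2+(\rho-1)Dy.\tag{12}$$

The second is the tangent bound for the concave function $Q$ at $D$.

If $\rho\le1$, then (12) gives $2I\ge\rho cf_2$ and $Q\le D^2$. Consequently $f_2\le e^{-\kappa^2/2}<0.639$ and $f_1\le e^{-2\kappa^2}<0.167$. Also $Q(2\kappa D)>0$ forces $\rho>1-1/(2\kappa)>0.472$. By (11),

$$\frac{n-2A}{c}\le(2-\rho)f_2+0.115f_1-1<1.528\cdot0.639+0.115\cdot0.167-1<0.$$

If $\rho>1$, then $2I\ge(2-1/\rho)cf_2$ and $Q\le\rho D^2$ on $[0,D]$. So $f_1\le f_2\le e^{-\kappa^2/(2\rho)}\le1/(1+0.44/\rho)$, and

$$\frac{n-2A}{c}\le\frac{1/\rho+0.115}{1+0.44/\rho}-1<0.\qquad∎$$

In [12] the quality of a width $c\le m/2$ is measured by the sum of the tail area and the rejected area in the center,

$$W(c)=\int_{2c}^m\varphi+2c\varphi(c)-\int_0^{2c}\varphi .$$

It was observed numerically there that larger widths are better unless $a$ is small. We prove this for $a\ge3$.

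**Proposition 1** *For $a\ge3$, $b>0$, the function $W$ is strictly decreasing on $(0,m/2]$. Among valid widths in this interval it is therefore minimized by $\min(c^*,m/2)$.*

*Proof.* Let $t=c/m<\frac12$ and $r=c^2/Q(c)$. Then $W'(c)=2(1-r)\varphi(c)-4\varphi(2c)$, which is negative if $r\ge1$.

Let $r<1$. By (7) we have $r\ge3t^2/(1-t)$, so $t<0.435$. For $c\le y\le2c$ we have $Q(y)\ge Q(c)(m-y)/(m-c)$. Hence $\varphi(c)/\varphi(2c)\le e^{rJ(t)}$, where

$$J(t)=\int_1^2\frac{(1-t)w}{1-tw}\,dw=\frac{1-t}{t^2}\Big(\ln\frac{1-t}{1-2t}-t\Big)$$

is increasing in $t$. It remains to check that $(1-r)e^{rJ}<2$. As a function of $r$, this expression increases up to $r=1-1/J$ and then decreases. We get the following bounds.

| range of $t$ | $r\ge$ | $J\le$ | $(1-r)e^{rJ}\le$ |
|---|---|---|---|
| $(0,\ 2/5]$ | $0$ | $2.62$ | $1.93$ |
| $[2/5,\ 5/12]$ | $4/5$ | $2.81$ | $1.90$ |
| $[5/12,\ 0.435]$ | $25/28$ | $3.09$ | $1.70$ |

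All entries of the last column are below 2. ∎

## 6 Numerical Illustration

Table 1 compares the widths in the limit $b\to\infty$. The first two rows are derived from Table 5 of [12]; the second is the numerically computed optimum of the sufficient condition used there. The last row is the upper bound (4), which equals $c^*/D$ for $a=2.5$ and $a=3$. No proof depends on this table, and no timing experiments are reported.

Table 1: Widths divided by $D$ for $b\to\infty$.

| $a$ | 2.5 | 3 | 4 | 5 | 7 |
|---|---|---|---|---|---|
| explicit width $c_h$ of [12] | 0.684 | 0.711 | 0.750 | 0.776 | 0.811 |
| numerical width of [12] | 0.782 | 0.836 | 0.908 | 0.951 | 0.991 |
| explicit width $\hat c$ | 0.791 | 0.866 | 0.947 | 0.947 | 0.974 |
| $\min(D,H)$ | 0.905 | 0.927 | 0.959 | 0.980 | 1.000 |

## 7 Appendix

Fix $0<c\le D$ with $c<L$, and write $\Delta(z)=\Delta(c,z)$. For $0\le z<z_0=\min(c,L-c)$ define

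$$G(z)=\ln g(c+z)-\ln g(c-z).$$

Then $\Delta(0)=G(0)=0$, and $\Delta'(z)=g(c-z)-g(c+z)$ has the sign of $-G(z)$. By (3),

$$G'(z)=h(c+z)+h(c-z)=\frac{P(z^2)}{(c^2-z^2)\,Q(c+z)\,Q(c-z)},\tag{13}$$

where

$$P(z^2)=K(c+z)(c-z)Q(c-z)+K(c-z)(c+z)Q(c+z).\tag{14}$$

The right side of (14) is even in $z$ and of degree at most 5, so $P$ has degree at most 2. Also $P(0)=2cK(c)Q(c)\ge0$, with equality only for $c=D$.

For beta densities, (13) is the expression from which [12] derives the sufficient condition $G'\ge0$. We allow $G'$ to change sign and count the changes.

### Proof of Theorem 1

**Case (i).** Let $c=\min(D,H)\ge L/2$, so that $z_0=L-c$. We claim that on $[0,z_0]$ the function $\Delta$ is first nonincreasing and then nondecreasing, where either part may be empty.

If $D\ge L$, this follows from the concavity of $\varphi$. If $D<L$, then

$$P(z_0^2)=K(L)(2c-L)Q(2c-L)\le0\le P(0).$$

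There are no $0<w_1<w_2<z_0^2$ with $P(w_1)<0<P(w_2)$, for otherwise $P$ would have three distinct zeros. So $G$ is first nondecreasing and then nonincreasing. Hence it is first $\ge0$ and then $\le0$, which proves the claim.

On $[z_0,c]$ we have $\varphi(c+z)=0$, so $\Delta$ increases there. The maximum of $\Delta$ on $[0,c]$ is therefore attained at an end point. Since $\Delta(c)=1-2\varphi(c)\le0$, the width $c$ is valid, and (4) gives $c^*=c$.

In the other two cases only widths $c<L/2$ occur. For these $z_0=c$ and

$$P(c^2)=2ck_0Q(2c)>0,\qquad G(z)\to+\infty\quad(z\to c).\tag{15}$$

**Case (ii).** Let $c=D<L/2$. Then $P(w)=wP_1(w)$ with $P_1$ affine, and $P_1(D^2)>0$ by (15). Since $G'(z)=h''(D)z^2+O(z^4)$, the number $P_1(0)$ has the sign of $h''(D)$.

Write $h=(D-y)\psi$ with $\psi=(1+k_2)(D+y)/(yQ)$. Using $DQ'(D)=Q(D)-D^2$ we find

$$h''(D)=-2\psi'(D)=\frac{2\psi(D)}D\Big(\frac32-\frac{D^2}{Q(D)}\Big).$$

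If $2D^2\le3Q(D)$, then $P_1\ge0$ on $[0,D^2]$. So $G\ge0$, the width $D$ is valid, and $c^*=D$. If $2D^2>3Q(D)$, then $G<0$ and $\Delta>0$ for small $z>0$, so $D$ is not valid.

**Case (iii).** Here $c_0=\min(D,H)<L/2$, and $c_0$ is not valid. For $c_0=D$ this has just been shown. For $c_0=H$ it follows from $\Delta(H,H)=\varphi(2H)>0$. Hence $c^*<c_0$.

*Existence.* Choose $c_n\downarrow c^*$ and $z_n\le c_n$ with $\Delta(c_n,z_n)>0$. Concavity on $[0,M]$ forces $z_n>M-c_n$, and $M\ge c_0>c^*$. A limit point $z^*$ of the $z_n$ therefore lies in $(0,c^*]$ and satisfies $\Delta(c^*,z^*)=0$.

We cannot have $z^*=c^*$. Indeed, $\Delta'(c^*)=-g(2c^*)<0$ would then make $\Delta$ positive just before $z^*$. So $z^*$ is an interior maximum of $\Delta(c^*,\cdot)$, and $(c^*,z^*)$ solves (5).

*Uniqueness.* Let $(c,z)$ solve (5) with $0<z<c<c_0$. The polynomial $P$ is positive at $0$ and at $c^2$. Thus $G'$ is either nonnegative or has the sign pattern $+,-,+$. In view of (15) there are two possibilities.

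- $G\ge0$, with at most one zero in $(0,c)$. Then $\Delta<0$ on $(0,c]$, contrary to (5).
- $G$ has exactly two zeros $z'<z''$ in $(0,c)$, and the sign pattern $+,-,+$. Then $\Delta$ decreases on $[0,z']$, increases on $[z',z'']$ and decreases on $[z'',c]$.

In the second situation $\Delta(z')<0$, so (5) forces $z=z''$. It follows that $\Delta\le0$ on $[0,c]$, that is, $c\le c^*$. The strict inequality in Lemma 1 excludes $c<c^*$. Hence $c=c^*$, and $z$ is determined as well. ∎

### Proof of Theorem 2

We use two comparison rules. Let $\varphi$, $\tilde\varphi$ be Pearson flanks with $2c\le\min(L,\tilde L)$, and let $c$ be valid for $\tilde\varphi$. Then $c$ is valid for $\varphi$ under either of the following conditions:

- (A) $\varphi/\varphi(c)\le\tilde\varphi/\tilde\varphi(c)$ on $[0,2c]$;
- (B) $h\ge\tilde h$ on $(0,2c)$.

Rule (A) is immediate from (1). Under (B) the ratio $g/\tilde g$ is nondecreasing. With $\gamma=g(c)/\tilde g(c)$ this gives

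$$g(c-z)-g(c+z)\le\gamma\,\big(\tilde g(c-z)-\tilde g(c+z)\big),$$

and integration yields $\Delta\le\gamma\tilde\Delta\le0$.

If $D\ge L$, then $L/2$ is valid by concavity. So $H\ge L/2$, and $c^*=H$ by Theorem 1 (i), which implies (a)–(c). From now on $D<L$, and in particular $-1<k_2\le0$.

**Part (a).** Rescale so that $D=1$. Then

$$Q=\frac{R}{1+\lambda\mu},\qquad R(y)=(1-\lambda y)(1+\mu y),\qquad h=\frac{1-y^2}{yR},$$

with $\lambda=1/L\in[0,1)$ and $\mu\ge0$.

First let $L\le2\kappa$. We use the identity $(1+\lambda\mu)y=\lambda(1+\mu y)+(y-\lambda)$ and the inequality $\frac{y-\lambda}{1+\mu y}\le\frac{y-\lambda}{1+\mu\lambda}$, valid for all $y\ge0$. They give

$$-\ln\varphi\Big(\frac L2\Big)=\ln2+\int_0^{L/2}\frac{y-\lambda}{R(y)}\,dy\le\ln2+\frac{L^2(\ln2-\frac12)-\ln2}{1+\lambda\mu}\le\ln2.$$

Thus $H\ge L/2$, and also $D=1>L/2$. By Theorem 1 (i), $L/2$ is valid.

Now let $L>2\kappa$. Put $\tilde\lambda=1/(2\kappa)\in(\lambda,1)$ and define $\tilde\mu>\mu$ by

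$$(1-\tilde\lambda)(1+\tilde\mu)=(1-\lambda)(1+\mu).$$

The corresponding flank has $\tilde D=1$ and $\tilde L=2\kappa$, so $\kappa$ is valid for it. The polynomials $R$ and $\tilde R$ agree at 0 and at 1, whence $R-\tilde R=(\tilde\lambda\tilde\mu-\lambda\mu)\,y(y-1)$. Therefore

$$h-\tilde h=(\tilde\lambda\tilde\mu-\lambda\mu)\,\frac{(1-y)^2(1+y)}{R\tilde R}\ge0\qquad\text{on }(0,2\kappa).$$

By (B), $\kappa$ is valid for $\varphi$. Lemma 1 completes part (a).

**Part (b).** The function $y^2/Q(y)$ is increasing on $(0,L)$, so by Lemma 1 it suffices to treat $c<L/2$. Define

$$\tilde Q(y)=Q(y)+\frac{K(c)}c\,(y-c),\qquad K(c)\ge0.$$

Then $\tilde Q(0)=(1+k_2)c^2>0$, so $\tilde D=c$. The concave polynomial $\tilde Q$ is positive at $0$ and at $2c$, so $\tilde L>2c$. Since $\tilde Q(c)=Q(c)$, Theorem 1 (ii) shows that $c$ is valid for $\tilde\varphi$.

We have $\tilde Q\le Q$ on $[0,c]$ and $\tilde Q\ge Q$ on $[c,2c]$. By (2) this implies (A).

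**Part (c).** If $c\ge L/2$, then $c\le\min(D,H)$ and Theorem 1 (i) applies. If $c<L/2$ and $2c^2\le3Q(c)$, part (b) applies. So assume $c<L/2$ and $2c^2>3Q(c)$.

*Step 1: reduction to a gamma flank.* Rescale so that $c=1$. Consider the lines $\tilde Q(y)=Q(1)+\sigma(y-1)$ with $Q'(1)\le\sigma\le Q(1)-Q(0)$. All are positive on $[0,1]$. On this interval the first lies above $Q$ and the last below $Q$. Hence $\sigma$ can be chosen such that $\tilde\varphi(1)=\varphi(1)$.

By concavity there is a $t_0\in[0,1]$ with $Q\le\tilde Q$ on $[0,t_0)$, $Q\ge\tilde Q$ on $[t_0,1]$, and $Q\le\tilde Q$ on $[1,\infty)$. In particular $\tilde L\ge L>2$. The function $\ln(\tilde\varphi/\varphi)$ vanishes at 0 and 1. It increases on $[0,t_0]$, decreases on $[t_0,1]$ and increases on $[1,2]$, so it is nonnegative. By (A) it suffices to show that 1 is valid for $\tilde\varphi$.

Note that

$$\Phi:=-\ln\eta=9\ln\tfrac32-3=\int_0^1\frac{t\,dt}{1-t/3}=0.649186\ldots.$$

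As $\tilde Q(1)<\frac23$ and $\tilde\varphi(1)\ge\eta$, we must have $\tilde Q(0)>1$. So $\tilde Q$ is decreasing and $\tilde D>1$.

Rescale once more so that $\tilde Q(y)=\alpha-y$. Call the width $d$ and put $u=\alpha-d$. Then $\tilde\varphi(y)=(1-y/\alpha)^\alpha e^y$, and our assumptions read

$$d<u<\tfrac23d^2,\qquad d^2<u+d,\qquad\alpha\ln\frac\alpha u-d\le\Phi.\tag{16}$$

In particular $\frac32<d<3$.

*Step 2: a convex set.* Let $\mathcal C$ be the set of pairs $(d,u)$ with $0<d\le u$ for which $d$ is valid for the flank of $u+d-y$. With $z=ut$, condition (1) becomes

$$(1+t)^{u+d}e^{-ut}+(1-t)^{u+d}e^{ut}\le2\tag{17}$$

for $0\le t\le d/u$. Both terms decrease on $[d/u,1]$. So $(d,u)\in\mathcal C$ if and only if $0<d\le u$ and (17) holds for all $t\in[0,1)$. For fixed $t$ the left side is convex in $(d,u)$. Hence $\mathcal C$ is convex.

By part (a), $\mathcal C$ contains $(d,d)$ for $d\le2\kappa^2=1.794\ldots$. By part (b), it contains $(d,\frac23d^2)$ for $\frac32\le d\le3$.

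Two more points are needed. For this flank $h(y)=1+1/y-(\alpha-1)/(\alpha-y)$. With $v=d^2-z^2$, the derivative $G'(z)$ has the sign of

$$v^2-\alpha(d-1)v+\alpha d(u-d).$$

So $\alpha(d-1)^2\le4d(u-d)$ implies $(d,u)\in\mathcal C$. This holds at $(2.4,\,3.64)$, where $11.8384\le11.904$, and at $(2.7,\,4.7)$, where $21.386\le21.6$. Thus $\mathcal C$ contains the polygonal line with vertices

$$(1.5,\,1.5),\quad(1.79,\,1.79),\quad(2.4,\,3.64),\quad(2.7,\,4.7),\quad(3,\,6).\tag{18}$$

*Step 3: the point (16) is not below this line.* For $d\le1.79$ this follows from $u>d$. For every $r>1$ we have

$$\alpha\ln r-(r-1)u\le\alpha\ln(\alpha/u)-d,$$

since the left side is maximal at $r=\alpha/u$. So (16) gives

$$u\ge\ell_r(d):=\frac{d\ln r-\Phi}{r-1-\ln r}.$$

Each $\ell_r$ is affine, and it suffices to compare it with (18) at the ends of one segment:

| segment | $r$ | left end | right end |
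|---|---|---|---|
| $1.79\le d\le2.4$ | $7/4$ | $\ell_r(1.79)>1.85$ | $\ell_r(2.4)>3.644$ |
| $2.4\le d\le2.7$ | $8/5$ | $\ell_r(2.4)>3.68$ | $\ell_r(2.7)>4.76$ |
| $2.7\le d\le3$ | $3/2$ | $\ell_r(2.7)>4.71$ | $\ell_r(3)=6$ |

Hence $(d,u)$ lies on the vertical segment between a point of (18) and the point $(d,\frac23d^2)$. By convexity it belongs to $\mathcal C$.

**Sharpness.** Fix $a$ and let $b\to\infty$. By (7), $b^2Q(y/b)\to a-y$. Consequently

$$\frac{L}{2D}\to\frac{\sqrt a}2,\qquad\varphi\Big(\frac L2\Big)\to e^{-a(\ln2-1/2)},$$

and, for $a>1$,

$$\frac{D^2}{Q(D)}\to\frac{a}{a-\sqrt a},\qquad\varphi(D)\to\Big(1-\frac1{\sqrt a}\Big)^ae^{\sqrt a}.$$

Given $\kappa<\kappa'\le1$, choose $4\kappa^2<a<4\kappa'^2$. For large $b$ we have $L/2<\kappa'D$ and $\varphi(L/2)<\frac12$. So $\min(L/2,\kappa'D)$ is not valid.

For $4<a<9$ and large $b$ we have $D<L/2$ and $2D^2>3Q(D)$. So $D$ is not valid, by the proof of Theorem 1. As $a\uparrow9$, the limits of $D^2/Q(D)$ and $\varphi(D)$ tend to $\frac32$ and $\eta$. Neither constant can therefore be improved. ∎
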